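# STRONGLY POLYNOMIAL SOLUTION OF BOTTLENECK PROBLEMS IN WHICH REAL FEASIBILITY IMPLIES INTEGRAL FEASIBILITY

Claude

*Autonomous unpublished manuscript*

Let $A$ be an integral $m\times k$ matrix such that every nonempty polytope $\{x\mid Ax\ge b,\ 0\le x\le w\}$ with integral $b,w$ contains a point of denominator at most a given $\Delta$. We solve these systems with a number of arithmetic operations polynomial in $m$, $k$ and $\log\Delta$, however large the entries of $A$ are. For $\Delta=1$ this solves Tamir's discrete bottleneck problem in strongly polynomial time, counting integer parts as operations. We also characterize the matrices with $\Delta=1$, and show that recognizing them is coNP-complete.

---

Strongly polynomial algorithms are known for several classes of linear programs. In the method of Tardos [18] and its successors [4, 7, 19], the number of operations depends on the subdeterminants of the constraint matrix, or on a related condition number. Other methods need two nonzero entries per row or column [5], a Horn structure [2], or the existence of a binary solution [3].

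Tamir [17] studied bottleneck problems under a different hypothesis. He required only that, for all integral right-hand sides and upper bounds, a system with a real solution have an integral one. He reduced a problem with $k$ integer variables to at most $k$ real-valued problems, and obtained bounds independent of the data for network flows. His hypothesis holds for every nonnegative integral matrix, so it puts no limit on entries or subdeterminants. To our knowledge, neither a strongly polynomial algorithm nor a characterization has been available for his class of matrices.

This paper gives both. The algorithm applies more generally: it is enough that each nonempty polytope contain *one* point of small denominator, whereas a bound on subdeterminants forces small denominators at *all* vertices.

Tamir's problem is

$$\operatorname*{Min}_x\ \operatorname*{Max}_{1\le j\le k}\{d_jx_j\},\qquad x\in P(b,w),\quad x\text{ integral},\tag{1}$$

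where the data are integral, $d\ge0$, $w\ge0$, $A$ has $m\ge1$ rows, and

$$P(b,w)=\{x\mid Ax\ge b,\ 0\le x\le w\}.\tag{2}$$

The *denominator* of a rational vector $x$ is the least positive integer $D$ with $Dx$ integral. For a positive integer $\Delta$, call the integral matrix $A$ *$\Delta$-roundable* if every nonempty $P(b,w)$ with integral $b,w$ contains a vector of denominator at most $\Delta$. Translating by $\lfloor x\rfloor$ gives an equivalent condition: for every real $x$ there is a $y$ of denominator at most $\Delta$ with

$$\lfloor x\rfloor\le y\le\lceil x\rceil,\qquad Ay\ge\lfloor Ax\rfloor.\tag{3}$$

When $\Delta=1$ we simply say *roundable*. This is Tamir's hypothesis.

Vector inequalities, including strict ones, are componentwise. We write $A_i$ for row $i$ of $A$, $e_i$ for a unit vector, and $\mathbf 1$ for the vector of ones. A rational number is *small* if its binary length is polynomial in $m$, $k$ and $\log\Delta$. The digits of a small integer can be found by bisection, so we may run any polynomial-time algorithm on small integers. A computation is *linear in $r$* if it uses the vector $r$ only to form linear combinations of its entries and to test their signs. The coefficients may depend on the outcomes of earlier tests.

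The first lemma is the decomposition of Frank and Tardos [7]. We include the proof because we need its estimates and its linearity.

**Lemma 1.** *Let $r\in\mathbb Q^n$, with $n$ polynomial in $m,k$, and let $N,C$ be small positive integers. With a number of operations polynomial in $m,k,\log\Delta$, and linearly in $r$, one can find a representation*
$$r=\sum_{t=1}^u\mu_tp_t,\qquad u\le n,\quad \mu_t>0,$$
*with small integral vectors $p_t$, and small integers $C_t\ge C$, such that:*

(i) *$\mu_t/C_t$ is nonincreasing in $t$. If $r$ is integral, the computation also gives a small common denominator of the $\mu_t$.*

(ii) *Let $\gamma_1,\dots,\gamma_u\ge0$ satisfy $\gamma_s/C_s\le2\gamma_t/C_t$ for all $s>t$. Let $g$ be integral with $\|g\|_1\le N$, and suppose $t$ is the first index with $p_tg\ne0$. Then*
$$\operatorname{sign}(p_tg)\sum_s\gamma_s\,p_sg\ \ge\ \gamma_t/2 .$$

**Proof.** Put $\varepsilon=1/(8N)$, $R=2^{n^2}(2/\varepsilon)^n$ and $r_1=r$. While $r_t\neq0$, approximate $\alpha=r_t/\|r_t\|_\infty$ to within $\varepsilon/(2R)$ by bisection. This only compares entries of $r_t$ with multiples of the entry of largest absolute value.

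Given a rational $n$-vector $\alpha'$, the algorithm of [12] finds in polynomial time an integer $1\le q\le R$ and an integral $p$ with $\|q\alpha'-p\|_\infty\le\varepsilon/2$. Applied to our approximation, it gives $q_t,p_t$ with $\|q_t\alpha-p_t\|_\infty\le\varepsilon$. Hence $\|p_t\|_\infty=q_t$, and $p_t$ agrees with $q_t\alpha$ wherever $\alpha$ is $0$ or $\pm1$. Set
$$\mu_t=\|r_t\|_\infty/q_t,\qquad r_{t+1}=r_t-\mu_tp_t .$$
The support shrinks at each step, so the process ends after $u\le n$ steps. Also $\mu_{t+1}q_{t+1}=\|r_{t+1}\|_\infty\le\varepsilon\mu_t$ for $t<u$. Define $C_u=C$ and $C_{t-1}=C_tq_t/\varepsilon$. Then (i) holds, with the denominator $q_1\cdots q_u$.

For (ii), note that $|p_tg|\ge1$, while
$$\Big|\sum_{s>t}\gamma_sp_sg\Big|\le\frac{2N\gamma_t}{C_t}\sum_{s>t}C_sq_s=\frac{2N\varepsilon\gamma_t}{C_t}\sum_{s>t}C_{s-1}\le4N\varepsilon\gamma_t=\frac{\gamma_t}2 .\qquad\square$$

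In particular, the small integral vector $\bar r=\sum_t C_tp_t$ satisfies

$$\operatorname{sign}(\bar rg)=\operatorname{sign}(rg)\quad\text{for all integral }g\text{ with }\|g\|_1\le N.\tag{4}$$

We now split $A$ into a small part and a large part. Call a vector $h$ a *move* if $\|h\|_\infty\le1$, its denominator is at most $2\Delta^2$, and $Ah\ge-\mathbf 1$.

**Lemma 2.** *For every integral $A$ one can compute, with a number of operations polynomial in $m,k,\log\Delta$, a splitting $A=S+L$ with the following properties. The entries of $S$ are small rationals, and for every move $h$ and every $i$,*

$$\text{either}\quad L_ih=0,\qquad\text{or}\quad L_ih\ge1\ \text{ and }\ S_ih\ge2m.\tag{5}$$

**Proof.** Apply Lemma 1 to $r=A_i$ with $N=2k\Delta^2$ and $C=8m\Delta^2$. Call $t$ *large* if $\mu_t\ge2C_t$. The large indices form an initial segment. Put $\gamma_t=C_t$ for large $t$, and $\gamma_t=\mu_t$ otherwise. Define
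$$S_i=\sum_t\gamma_tp_t,\qquad L_i=\sum_t(\mu_t-\gamma_t)p_t .$$
Since $\gamma_t<2C_t$ and the denominators are small, $S_i$ is small. Each of the sequences $\mu$, $\gamma$ and $\mu-\gamma$ satisfies the hypothesis of Lemma 1(ii).

Let $h$ be a move with denominator $D$, so that $\|Dh\|_1\le N$. If $p_th=0$ for all large $t$, then $L_ih=0$. Otherwise the first $t$ with $p_th\ne0$ is large, and all three sequences are at least $C$ there. Then $A_ih$, $S_ih$ and $L_ih$ have the same sign, and absolute values at least $C/(2D)\ge2m$. As $A_ih\ge-1$, the sign is positive. $\square$

It follows from (5) that every move satisfies

$$Lh\ge0,\qquad S_ih\ge\min(0,A_ih)\ge-1\quad\text{for all }i.\tag{6}$$

From here through Theorem 2, $A$ is $\Delta$-roundable and $A=S+L$ is this splitting. The next lemma rounds one binary digit at a time, as in [13].

**Lemma 3.** *For every rational vector $g$ there are a positive multiple $y^0$ of $g$ and vectors $y^1,\dots,y^T$ such that, with $\rho_t=2^{t-T}$:*

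(i) *$y^t-y^{t-1}=\rho_th^t$, where $h^t$ is a move;*

(ii) *$y^T$ is a move, and $\|Ly^0\|_\infty<1$;*

(iii) *for all $t$, each $y^t_j$ is zero or has the sign of $g_j$, and $A_iy^t\ge0$ whenever $A_ig\ge0$.*

**Proof.** Scale $g$ to be integral. Take $y^0=2^{-T}g$, with $T$ so large that all entries of $y^0$, $Ay^0$ and $Ly^0$ lie in $(-1,1)$.

Suppose $y^{t-1}/\rho_{t-1}$ has denominator at most $\Delta$, as it does for $t=1$. Then $x=y^{t-1}/\rho_t$ has denominator at most $2\Delta$. Choose $y$ as in (3), and put $y^t=\rho_ty$. The vector $h^t=y-x$ is a move, and the induction continues.

Since $1/\rho_t$ is an integer, (3) shows that $y^t$ keeps every integral lower bound on an entry of $Ay^{t-1}$. It also keeps every integral lower or upper bound on an entry of $y^{t-1}$. The bounds $0$ and $\pm1$ give (ii) and (iii). $\square$

The following is the main structural fact. Subject to the small parts of the rows, the large parts never compete with one another.

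**Lemma 4.** *Let $Q=\{x\mid Sx\ge r,\ 0\le x\le w\}$ be nonempty, with $r,w$ rational. Then some point of $Q$ maximizes all the functions $L_1x,\dots,L_mx$ simultaneously. Consequently every maximizer of $\mathbf 1Lx$ does so.*

**Proof.** Fix $\lambda>0$, and let $x,x'$ be vertices of $Q$ maximizing $\lambda Lx$. We claim that $g=x'-x$ satisfies $Lg=0$.

Let $\pi\ge0$ be optimal dual multipliers for $Sx\ge r$. By complementary slackness, $S_ig=0$ if $\pi_i>0$, and $(\lambda L+\pi S)_j=0$ if $g_j\ne0$. The vectors of Lemma 3 vanish outside the support of $g$. Hence, for every $t$,

$$\lambda L(y^t-y^0)+\sum_i\pi_iS_i(y^t-y^0)=0.\tag{7}$$

Call row $i$ *quiet* if $L_ih^t=0$ for all $t$. A quiet row has $L_iy^0=L_iy^T$. The left side has absolute value less than $1$, and by (5) the right side is $0$ or at least $1$. So $L_ig=0$ for every quiet row. If moreover $\pi_i>0$, then $A_ig=0$, and Lemma 3(iii) gives
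$$S_i(y^t-y^0)=A_i(y^t-y^0)=A_iy^t\ge0 .$$
Thus quiet rows contribute nonnegative terms to the sum in (7).

Suppose some row is not quiet. Among such rows choose $l$ with $\pi_l$ largest, and choose $t$ with $L_lh^t\ne0$. By (6), the first term of (7) is positive. Since $\sum_{s<t}\rho_s<\rho_t$, (5) and (6) give
$$S_l(y^t-y^0)\ge(2m-1)\rho_t,\qquad S_i(y^t-y^0)\ge-2\rho_t\quad\text{for all }i .$$
The sum in (7) is therefore at least $\pi_l\rho_t\,(2m-1-2(m-1))\ge0$. This contradicts (7). So all rows are quiet, and $Lg=0$.

We have shown that every $\lambda>0$ has a unique maximizer in the polytope $LQ=\{Lx\mid x\in Q\}$. The set of $\lambda$ for which a given vertex is the unique maximizer is open. The positive orthant is connected, so the same vertex serves for all $\lambda>0$. Letting $\lambda$ tend to $e_i$ shows that it maximizes coordinate $i$. $\square$

Fix rational $b$ and $w\ge0$. We replace $Lx$ in the constraints by an optimistic estimate $v$, and put
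$$Q(v)=\{x\mid Sx\ge b-v,\ 0\le x\le w\}.$$
Starting from $v^0_i=\sum_j\max(L_{ij},0)\,w_j$, define

$$x^t=\text{a vertex of }Q(v^t)\text{ maximizing }\mathbf 1Lx,\qquad v^{t+1}=Lx^t.\tag{8}$$

The analysis of (8) is modelled on that of the Bellman–Ford method; see [9] for a version for monotone integer equations.

**Theorem 1.** *Let $A$ be $\Delta$-roundable. If $P(b,w)$ is nonempty, then every $Q(v^t)$ is nonempty, and $x^m\in P(b,w)$.*

**Proof.** The set
$$V=\{v\mid b-Sx\le v\le Lx\ \text{ for some }0\le x\le w\}$$
is a nonempty rational polytope. Let $v^*$ be a vertex of $V$ maximizing $\mathbf 1v$, and let $x^*$ be a vertex of $Q(v^*)$ maximizing $\mathbf 1Lx$. Lemma 4 gives $Lx^*\ge v^*$. Hence $Lx^*\in V$, and so $Lx^*=v^*$.

Both $v^*$ and $v^1$ are at most $v^0$, and $Q(v)$ grows with $v$. By Lemma 4 and induction, $x^*\in Q(v^t)$ and
$$v^*\le v^{t+1}\le v^t\quad\text{for all }t.$$
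So the sets $U_t=\{i\mid v^t_i>v^*_i\}$ are nested. We show that they shrink strictly until they are empty.

Suppose $U_{t+1}=U_t=U\ne\emptyset$, and let $\chi$ be the incidence vector of $U$. Apply Lemma 3 to $g=x^t-x^*$, and write $y=y^T$. The vector $Lg=v^{t+1}-v^*$ is nonnegative, and positive on $U$. By (6), $Ly\ge Ly^0$. Since $y$ is a move, (5) now gives $Ly\ge\chi$.

Consider a row $i\notin U$ that is tight at $x^*$, meaning $S_ix^*=b_i-v_i^*$. As $v^t_i=v^*_i$, we have $S_ig\ge0$, and hence $A_ig\ge0$. Lemma 3(iii) and (6) give $S_iy\ge0$. Rows in $U$ satisfy $S_iy\ge-1$ by (6). Finally, each $y_j$ is zero or has the sign of $x^t_j-x^*_j$.

Consequently, for sufficiently small $\tau>0$, the point $x=x^*+\tau y$ satisfies
$$0\le x\le w,\qquad b-Sx\le v^*+\tau\chi\le Lx .$$
Then $v^*+\tau\chi\in V$, contrary to the choice of $v^*$.

Thus $U_m=\emptyset$ and $v^m=v^{m+1}=Lx^m$. It follows that $Ax^m=Sx^m+v^m\ge b$. $\square$

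## A procedure for finding a point of $P(b,w)$

The input consists of $A$, $\Delta$, $b$ and $w$.

*Step 1.* Compute $A=S+L$ by Lemma 2. Compute $v^0$, and set $t=0$.

*Step 2.* If $Q(v^t)$ is empty, report that $P(b,w)$ is empty and stop. Otherwise compute $x^t$ and $v^{t+1}$ by (8).

*Step 3.* If $Ax^t\ge b$, output $x^t$ and stop. If not, and $t=m$, report that $P(b,w)$ is empty and stop. Otherwise increase $t$ by one and go back to Step 2.

**Theorem 2.** *Suppose we are given $\Delta$ and an integral $\Delta$-roundable $m\times k$ matrix $A$. Each of the following tasks takes a number of arithmetic operations and comparisons polynomial in $m$, $k$ and $\log\Delta$, on numbers whose length is polynomial in that of the input.*

(a) *For rational $b$ and $w\ge0$, find a point of $P(b,w)$ or decide that there is none.*

(b) *Solve the real-valued version of* (1).

(c) *Maximize $cx$ over $P(b,w)$, provided that $c$ is integral and that every nonempty $P(b',w')$ with integral $b',w'$ has a maximizer of denominator at most $\Delta$.*

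(d) *When $\Delta=1$, solve* (1). *This task also takes $O(k^2)$ integer parts.*

**Proof.** (a) The procedure is correct by Theorem 1. We carry out Step 2 as in [7]. After clearing the denominators of $S$, it asks for $\max\{fx\mid Gx\ge r\}$, where $f=\mathbf 1L$ and the small integral matrix $G$ includes the rows $\pm e_j$.

Let $\Gamma$ be a small bound on the absolute values of the subdeterminants of $G$. By Cramer's rule, primal feasibility of a basis is decided by the signs of integral linear forms in $r$ whose coefficient vectors have $\ell_1$-norm at most $N=(k+1)\Gamma$. The same holds for dual feasibility and $f$. By (4), replacing $r,f$ by $\bar r,\bar f$ preserves both kinds of feasibility for every basis. The new program has small data. A polynomial-time algorithm shows it infeasible, or finds a basis $B$ that is primal and dual feasible [16]. In the second case $x^t=G_B^{-1}r_B$.

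The whole procedure is linear in $(b,w)$. The coefficients of its linear forms arise from $O(m)$ successive linear maps with entries of polynomial length. So all numbers have polynomial length.

(b) Put $w_j(z)=\min(w_j,z/d_j)$ if $d_j>0$, and $w_j(z)=w_j$ otherwise. We seek the least $z$ in $[0,\max_jd_jw_j]$ for which $P(b,w(z))$ is nonempty, and use Megiddo's parametric search [14]. After testing both ends, we may assume that we have $z_1<z_2$ with $z_1$ infeasible and $z_2$ feasible.

Run the computation of $w(z)$ and the procedure with $z\in(z_1,z_2)$ unspecified. By linearity, each test asks for the sign of an affine function of $z$, whose coefficients have polynomial length. If this function changes sign in $(z_1,z_2)$, test its root by (a), and replace the appropriate end of the interval by the root. When the run ends, all points of the remaining open interval have received the same answer. The feasible values of $z$ form a closed set that excludes $z_1$, so this answer is "empty". Hence $z_2$ is the optimum, and (a) gives a solution.

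(c) The matrix obtained by appending the row $c$ to $A$ is $\Delta$-roundable. Apply the same search to the constraint $cx\ge-z$, for $|z|\le\sum_j|c_j|w_j$.

(d) We use Tamir's reduction [17], arranged to produce a solution. Assume that (1) is feasible. Let $z^*$ and $\bar z$ be its real and integral optimal values, and let $d_l>0$ be a largest weight. By (3), $z^*\le\bar z\le z^*+d_l$. Thus $\beta=\lfloor\bar z/d_l\rfloor$ equals $\alpha=\lfloor z^*/d_l\rfloor$ or $\alpha+1$. It equals $\alpha$ exactly when $P(b,\lfloor w(z)\rfloor)$ is nonempty for $z=(\alpha+1)d_l-1$.

Find $\beta$ by (a) and (b). Then replace $w_l$ by $\min(w_l,\beta)$, and $d_l$ by $0$. Optimal solutions of the old problem remain feasible, and every solution of the new problem has $x_l\le\beta$, which contributes at most $\bar z$ to the old objective. So every optimal solution of the new problem is optimal for the old one.

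After at most $k$ such reductions all weights vanish, and any integral feasible point will do. Find a feasible $x$ by (a), and restrict the variables to the box $[\lfloor x\rfloor,\lceil x\rceil]$. Fix them one at a time at an end of their range, using (a) on the translated system to keep it feasible. By roundability, one of the ends always works. $\square$

If all subdeterminants of $A$ are at most $\Delta$ in absolute value, the proviso in (c) holds for every integral $c$. So (c) contains Tardos's theorem for bounded variables. The procedure relies on the hypothesis and does not verify it. We turn next to that question, for $\Delta=1$.

## A test for roundability

Call an integral $y$ satisfying (3) a *rounding* of $x$. For integral $y$, the second condition in (3) is the same as $A(y-x)>-\mathbf 1$. The next theorem is a counterpart, for feasibility, of the theorems of Hoffman and Kruskal [11] and Ghouila-Houri [10].

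**Theorem 3.** *For an integral matrix $A$ with $k$ columns the following are equivalent.*

(a) *$A$ is roundable.*

(b) *For every prime $p\le k+1$, every vector in $\frac1p\mathbb Z^k$ has a rounding.*

(c) *Both of the following hold.*

- (i) *Every set of columns is the support of some $s\in\{0,\pm1\}^k$ with $As\ge-\mathbf 1$.*
- (ii) *If a submatrix $B$ satisfies $\lambda B=0$ for some $\lambda>0$, then every integral vector of the form $Bx$ equals $By$ for an integral $y$.*

The conclusion of (ii) says that the minors of $B$ of order $\operatorname{rank}B$ have greatest common divisor $1$. The proof uses *dyadic* vectors, whose denominators are powers of $2$. Their density in rational affine spaces containing an integral point is also used in [1]. A related half-integral test for total dual integrality is in [16, Chapter 22].

**Proof.** We first note that (i) gives a rounding for every dyadic vector. For integral $u$, choose $s$ as in (i), with support the set of odd entries of $u$. Then $u'=(u+s)/2$ is integral, $\lfloor u/2\rfloor\le u'\le\lceil u/2\rceil$, and $Au'\ge\lfloor Au/2\rfloor$. Doing this $t$ times yields a rounding of $u/2^t$.

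The implication (a)⇒(b) follows from (3).

(c)⇒(a). Let $P=P(b,w)$ be nonempty, with $b,w$ integral. Let $I$ index the rows of $A$ that are tight throughout $P$. Let $J$ index the variables for which neither bound is tight throughout $P$. The other variables are fixed at integers. By linear programming duality, some combination of all the constraints tight throughout $P$, with positive coefficients, has zero left-hand side. So (ii) applies to the submatrix $A_{IJ}$, and the affine hull of $P$ contains an integral point. (This is immediate if $I$ or $J$ is empty.) Dyadic vectors are then dense in the affine hull, so $P$ contains one. Its rounding lies in $P$.

(b)⇒(c). For (i), let $x$ be $\frac12$ on the given set and $0$ elsewhere. If $y$ is a rounding of $x$, take $s=2(y-x)$.

Suppose (ii) fails for $B=A_{IJ}$ and $\lambda>0$, with $I$ minimal. We regard vectors in $\mathbb R^J$ as zero outside $J$. The finite group $(B\mathbb R^J\cap\mathbb Z^I)/B\mathbb Z^J$ is nontrivial, so it has an element of prime order $p$. Represent this element by $Bx$, with $x\in\frac1p\mathbb Z^J$. A rounding $y$ of $x$ would satisfy $By\ge Bx$, and then $By=Bx$ because $\lambda B=0$. So $x$ has no rounding, and it suffices to prove $p\le k+1$.

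Let $D$ be the dimension of the left kernel of $B$. The pointed cone $\{\pi\ge0\mid\pi B=0\}$ contains $\lambda$, so it too has dimension $D$. Take a face of dimension $D-1$. Let $E\ne\emptyset$ be the set of coordinates vanishing on this face, and let $B'$ consist of the remaining rows of $B$. The face contains a vector positive on all these rows. Hence the left kernel of $B'$ has dimension $D-1$. By minimality of $I$, we may subtract an integral vector from $x$ and assume that $x\in W=\ker B'$. (If no rows remain, $W=\mathbb R^J$.) Now
$$\operatorname{rank}B-\operatorname{rank}B'=|E|-1 .$$
Therefore $|E|\le k+1$, and $BW$ is the space of all $z$ supported on $E$ with $\lambda z=0$.

Let $E_0$ be the set of indices in $E$ at which $\lambda$ is smallest, and fix $i\in E_0$. Dyadic vectors are dense in $W$. So there is a dyadic $x'\in W$ with
$$A_ix'>A_ix-1,\qquad A_jx'>A_jx\quad(j\in E,\ j\ne i).$$
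Let $y^i$ be a rounding of $x'$. Then $B'y^i\ge0$, and the positive dependence of the rows of $B'$ gives $B'y^i=0$. Thus $z=B(y^i-x)$ is integral, nonzero and supported on $E$, with $z\ge-e_i$ and $\lambda z=0$. Since $\lambda_i$ is smallest, this forces $z=e_j-e_i$ for some $j\in E_0$.

The map $i\mapsto j$ on $E_0$ has a cycle, of length $\ell\le k+1$. Summing along the cycle gives $\ell Bx=B\sum_i y^i$. Hence $p$ divides $\ell$, and $p\le k+1$. $\square$

When $A$ consists of the rows of $M$ and $-M$, condition (i) is Ghouila-Houri's criterion for total unimodularity of $M$, and the prime $2$ suffices. In general *no prime can be omitted from* (b). Given $p$, let $k=p-1$ and $\sigma(x)=\sum_jx_j$, and take the rows
$$x_j-x_{j+1}\quad(1\le j<k),\qquad\sigma(x)+x_k,\qquad-\sigma(x)-x_1 .$$
They sum to zero and take integral values at $\frac1p\mathbf 1$. A rounding $y$ of this vector would therefore be constant with $py_1=1$, which is impossible.

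On the other hand, every $x\in[0,1)^k$ that is not an integral multiple of $\frac1p\mathbf 1$ has a rounding. Order the indices by decreasing $x_j$. Among equal values, list the maximal runs of consecutive indices from right to left, and each run from left to right. The incidence vector $y^t$ of the first $t$ indices satisfies (3) on the difference rows. Write $\sigma(x)=t+f$ with $t$ integral and $0\le f<1$. Then $y^t$ is a rounding unless $y^t_k=0$ and $f+x_k\ge1$. In that case $f>0$, and $y^{t+1}$ is a rounding unless $y^{t+1}_1=1$ and $f+x_1\le1$. If both fail, then $x_k\ge x_1$ although $k$ does not precede $1$. So $x$ is constant, $f+x_1=1$, and $px_1=t+1$, as claimed. Adding zero columns gives an example for every $k\ge p-1$.

We close with flow problems, the original application in [17]. Roundability allows several networks to be coupled by arbitrarily large multipliers. Consider
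$$T_jx^j-E_ju\ge b^j,\qquad u_j-c^jx^j\ge\beta_j,\qquad j=1,\dots,q,$$
where each $T_j$ is totally unimodular, and $E_j\ge0$ and $c^j$ are integral. Here $u_j$ pays for network $j$ and creates demands in all the networks. To round a point, round $u$ down, and replace $x^j$ by a vertex minimizing $c^j$ over the integral polytope $\{y\mid T_jy\ge\lfloor T_jx^j\rfloor,\ \lfloor x^j\rfloor\le y\le\lceil x^j\rceil\}$. No row drops by as much as $1$, so Theorem 2 applies with $\Delta=1$.

Total unimodularity can be recognized in polynomial time [16], while recognizing total dual integrality is hard [6, 15]. Theorem 3(b) tests roundability in $m(k+1)^{O(k)}$ operations. A polynomial test is unlikely, even for one network with two side constraints.

**Theorem 4.** *Recognizing roundable matrices is coNP-complete. This remains true for $0,\pm1$ matrices consisting of $M$, $-M$ and two more rows $c,c'$, where $M$ is a node–arc incidence matrix.*

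**Proof.** If $A$ is not roundable, then by (3) some nonempty $P(b,w)$ has no integral point, where $w\in\{0,1\}^k$ and $b$ is integral of polynomial length. Fix variables at $0$ or $1$ for as long as the polytope stays nonempty. We reach a variable for which neither value is feasible. Three linear programs verify this certificate, so the problem is in coNP.

We claim that a matrix of the stated form is roundable exactly when no simple path or cycle, ignoring directions, has a signed incidence vector $g$ with

$$cg\ge2,\qquad c'g\le-2.\tag{9}$$

If (9) holds, the rows $\pm M$ leave only $0$ and $g$ as possible roundings of $g/2$. The row $c$ excludes the first, and $c'$ excludes the second.

Conversely, suppose no $g$ satisfies (9). Given $x$, the polytope
$$F=\{y\mid\lfloor Mx\rfloor\le My\le\lceil Mx\rceil,\ \lfloor x\rfloor\le y\le\lceil x\rceil\}$$
is integral. Let $x^\circ$ be a vertex of $F\cap\{y\mid c'y\ge c'x\}$ maximizing $c$, so that $cx^\circ\ge cx$. If $x^\circ$ is a vertex of $F$, it is a rounding of $x$. Otherwise it is interior to an edge $[y,y+g]$ of $F$. Here $g$ is a single path or cycle, since a flow decomposition of $g$ into several would contradict adjacency. The end $y+g$ is a rounding if $cg,c'g\ge-1$, and the end $y$ is a rounding if $cg,c'g\le1$. If neither condition held, $g$ or $-g$ would satisfy (9). This proves the claim.

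Now take a loopless directed graph with $n\ge5$ nodes and a specified node $s$. Attach a new directed path of $n-3$ arcs ending at $s$. Let $c$ be $1$ on the old arcs and $-1$ on the new ones. Let $c'$ be $-1$ on the first two new arcs and $0$ elsewhere. A vector $g$ satisfies (9) exactly when it follows the whole new path and then $n-1$ old arcs, all in the forward direction. Thus the matrix fails to be roundable exactly when the graph has a directed Hamiltonian path starting at $s$. That problem is NP-complete [8]. $\square$

The proof of Theorem 1 uses both bounds on the variables, through the signs and lengths of the vectors in Lemma 3. We leave open whether linear programs over bounded totally dual integral systems, with arbitrary integral matrices, can also be solved in strongly polynomial time.
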